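# Stable Policies for the Wrong Bellman Equation Have a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A same-outcome eligibility trace scores each action by one real transition followed by an induced continuation kernel. Greedy improvement with these scores can cycle. We ask how closely a policy can be made to agree with its own scores in polynomial time. Call a policy $\varepsilon$-stable if every action it uses scores within $\varepsilon$ of the best. Let $\Delta$ be the largest change that the real first step makes to an action gap. For every discount $\gamma$, the threshold is $\varepsilon=\gamma\Delta/(2-\gamma)$. At or above it, polynomially many ordinary planning problems yield a stable policy, for any number of actions. At every smaller positive multiple of $\Delta$, the problem is PPAD-complete. Hardness holds for the exact likelihood coefficient, even when the induced kernel is arbitrarily close to the environment and has the same action gaps. The same constant is the tolerance at which cycles with a single decision disappear. Attaining it in general requires randomization.

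## 1 Introduction

Policy iteration stops when a policy agrees with its own evaluation. With a same-outcome trace, that may never happen. Anonymous (2026) shows that such a trace evaluates the first transition in the environment $P$ and all later transitions in another kernel $B$. That paper exhibits a policy cycle and characterizes the kernels that keep every comparison correct. We study the remaining kernels, and ask where an agent using them could come to rest.

The two-state example in that paper's Table 1 shows what is at stake. One state offers actions $a$ and $b$. If the policy chooses $b$ with probability $p$, the evaluated advantage of $b$ over $a$ is
$$
\frac{1040-1971p}{68000-27000p}.
$$
It is $13/850$ at $p=0$ and $-931/41000$ at $p=1$, so each deterministic policy recommends the other. There are two ways out. The agent can randomize, since $p=1040/1971$ produces a tie. It can also ignore small advantages, since a tolerance of $13/850$ lets it keep $a$.

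How much tolerance does a large problem need? Randomization always gives an exact resting point. But moving toward a tie at one state changes the comparisons at other states, so existence does not tell us that the point can be found.

The answer is a fixed fraction
$$
\theta_\gamma=\frac{\gamma}{2-\gamma}
$$
of the disagreement $\Delta$ between mixed and ordinary use of $B$. Proposition 3 first finds this constant in problems with one decision. Theorem 4 attains it in every finite problem, by penalizing selected actions and then replacing the penalties with randomization. Theorem 5 shows that no polynomial-time algorithm attains a smaller fraction unless all of PPAD can be solved in polynomial time. Section 5 shows that adding the same tolerance to policy iteration does not suffice.

## 2 From mixed evaluation to stable policies

**The evaluator.** Consider a finite MDP with $n$ states, action sets $A_s$, and $m$ state–action pairs. It has kernel $P\in\mathbb R^{m\times n}$, deterministic rewards $r\in\mathbb R^m$, and discount $0<\gamma<1$. Policies are stationary and may randomize. A trace coefficient $g\in[0,1]^{m\times n}$ induces the stochastic kernel
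$$
B_{ij}=P_{ij}\Big(1+g_{ij}-\sum_l P_{il}g_{il}\Big). \tag{1}
$$
The *likelihood coefficient* is $g=P$. It is the transition-likelihood rule of Chunked-TD (Ramesh et al., 2024) with an exact model.

Write $V_P^\pi,Q_P^\pi$ and $V_B^\pi,Q_B^\pi$ for the ordinary values under the two kernels. A star denotes optimal values. By Anonymous (2026, Eq. (9)), the trace's population fixed point is the *mixed* action value
$$
Q_G^\pi=r+\gamma PV_B^\pi .
$$
We say that $B$ *preserves ordinary gaps* if $Q_B^\pi$ and $Q_P^\pi$ have the same within-state differences for every reward and policy.

**Stability and disagreement.** A policy is *$\varepsilon$-stable* if
$$
\pi(a\mid s)>0\quad\Longrightarrow\quad Q_G^\pi(s,a)\ge\max_b Q_G^\pi(s,b)-\varepsilon .
$$
Define the *disagreement*
$$
\Delta=\max_{\pi,s,a,b}\Big|\big[Q_G^\pi(s,a)-Q_G^\pi(s,b)\big]-\big[Q_B^\pi(s,a)-Q_B^\pi(s,b)\big]\Big| .
$$
If $B$ preserves ordinary gaps, $\Delta$ is the largest error in an action comparison. Any policy that is optimal in $B$ is $\Delta$-stable. The question is how far below $\Delta$ one can go.

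**A test in value space.** For $v\in\mathbb R^n$, put
$$
X_{sa}(v)=r(s,a)+\gamma P_{sa}v,\qquad Y_{sa}(v)=r(s,a)+\gamma B_{sa}v .
$$
Actions are compared by $X$ and backed up by $Y$. The *acceptable* actions at $s$ are
$$
N_s(v)=\{a: X_{sa}(v)\ge \max_b X_{sb}(v)-\varepsilon\}.
$$
Let $\underline Y_s(v)$ and $\overline Y_s(v)$ be the minimum and maximum of $Y_{sa}(v)$ over $a\in N_s(v)$.

**Lemma 1** (Interval test). *A vector $v$ equals $V_B^\pi$*

1. *for some policy if and only if $\min_aY_{sa}(v)\le v_s\le\max_aY_{sa}(v)$ for all $s$;*
2. *for some $\varepsilon$-stable policy if and only if $\underline Y_s(v)\le v_s\le\overline Y_s(v)$ for all $s$.*

*In both cases, two actions per state suffice.*

Indeed, $v=V_B^\pi$ holds exactly when $v_s=\sum_a\pi(a\mid s)Y_{sa}(v)$ for all $s$, and then $Q_G^\pi=X(v)$. Any point of an interval is a mixture of its two endpoints.

**Proposition 2** (Existence). *A $0$-stable policy exists. For rational inputs and $\varepsilon>0$, finding an $\varepsilon$-stable policy is in PPAD.*

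**Where the constant comes from.** The smallest cycles already determine $\theta_\gamma$.

**Proposition 3** (One decision). *Suppose one state has two actions and every other state has one. Then some deterministic policy is $\theta_\gamma\Delta$-stable. For each $\theta<\theta_\gamma$, there is a two-state instance with $g=P$ in which neither deterministic policy is $\theta\Delta$-stable.*

A forced move away from the action that is better in $B$ costs less than $\Delta-\varepsilon$ per visit. It therefore changes the comparison by less than $\gamma(\Delta-\varepsilon)/(1-\gamma)$. Forcing the move back requires a change greater than $2\varepsilon$. These quantities are equal at $\varepsilon=\theta_\gamma\Delta$. Appendices A.1 and A.2 prove the two propositions.

## 3 Penalized rewards, stable policies

With many decisions, one forced move can trigger others and the losses can accumulate. The same constant nevertheless suffices.

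**Theorem 4** (Stability by ordinary planning). *Let $P,B$ be any stochastic kernels, and let $P,B,r,\gamma$ and $\varepsilon>0$ be rational. There is a polynomial-time algorithm that solves at most $2\sum_s|A_s|^2$ ordinary MDPs with kernel $B$ and returns either*

1. *an $\varepsilon$-stable policy $\pi$, with at most two actions per state, such that $\|V_B^*-V_B^\pi\|_\infty\le2\varepsilon/\gamma$; or*
2. *a policy whose mixed and ordinary gaps certify that $\varepsilon<\theta_\gamma\Delta$.*

*In particular, the first case occurs whenever $\varepsilon\ge\theta_\gamma\Delta$. If $B$ preserves ordinary gaps, the policy in that case also satisfies $\|V_P^*-V_P^\pi\|_\infty\le2\varepsilon/\gamma$.*

The algorithm does not need to know $\Delta$, and $\gamma$ is part of its input. At the threshold, the loss bound is $2\Delta/(2-\gamma)<2\Delta$, with no horizon factor.

**The algorithm.** Set
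$$
\tau=\frac{2(1-\gamma)\varepsilon}{\gamma}.
$$
Each action $a$ at $s$ has a *substitute* $f_s(a)\in A_s$, initially $a$ itself. Let $U_s=f_s(A_s)$ be the current set of substitutes. Repeat the following steps.

1. *Plan.* Charge $\tau$ for each action outside $U_s$, and solve
$$
v_s=\max_a\big\{Y_{sa}(v)-\tau\mathbf 1[a\notin U_s]\big\}\qquad\text{for all }s. \tag{2}
$$
2. *Test.* If $v_s\le\overline Y_s(v)$ for all $s$, return the policy from Lemma 1(2).
3. *Repair.* Otherwise choose $s$ with $v_s>\overline Y_s(v)$, and an action $a^*$ maximizing $X_{sa}(v)$. For every $a$ with $f_s(a)\notin N_s(v)$, set
$$
f_s(a)\leftarrow\begin{cases}a,&a\in N_s(v),\\ a^*,&a\notin N_s(v).\end{cases}
$$
If there is no such $a$, return the policy from Lemma 1(1) as the certificate.

The penalties serve only to construct $v$. The returned policy has value $v$ in $B$ under the original rewards.

**Proof idea.** Repairs only lower $v$. No action is ever charged more than $\tau$, so each score $X_{sa}$ falls by at most $2\varepsilon$ during the whole run. A substitute that once beat $a$ by more than $\varepsilon$ can therefore never trail it by more than $\varepsilon$. Hence the best-scoring action always has an acceptable, unpenalized substitute. This gives the lower inequality in Lemma 1(2), and the test gives the upper one. The same $2\varepsilon$ budget bounds the number of repairs. Appendix A.3 gives the details.

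## 4 Can a smaller tolerance be reached?

PPAD is the complexity class for which finding a Nash equilibrium of a two-player game is complete. Stability is complete for it immediately below the threshold, even for models that are correct in ordinary use.

**Theorem 5** (Matching hardness). *Fix rationals $0<\gamma<1$, $0<\theta<\theta_\gamma$, and $\eta>0$. Finding a $\theta\Delta$-stable policy is PPAD-complete on instances with all of the following properties:*

1. *$\Delta=1$, $g=P$, and each state has at most two actions.*
2. *$B$ preserves ordinary gaps.*
3. *$\|B_i-P_i\|_1\le\eta$ for every row $i$.*
4. *Rewards and transition probabilities lie in a finite set depending only on $\gamma,\theta,\eta$.*

In these instances, $P$ and $B$ have the same optimal policies, and linear programming finds them. The difficulty comes entirely from combining the two kernels. By the last property, rescaling rewards to $[0,1]$ leaves a constant tolerance.

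**An offset hidden from ordinary evaluation.** A *signed MDP of degree $d$* has two actions per state, carrying opposite signs $\omega(x,a)\in\{\pm1\}$. Each action moves uniformly to one of $d$ distinct states. Bars denote its discount, rewards, policies, and ordinary values. Its *score* is
$$
S^{\bar\pi}(x,a)=\bar Q^{\bar\pi}(x,a)-\omega(x,a)/2 .
$$
Stability in a signed MDP refers to this score. The offset affects the choice of an action but does not enter the backup.

**Lemma 6** (Realization by likelihoods). *Fix $d$ and rational $\gamma,\eta$ as above. For any sufficiently large fixed $k$, put*
$$
\bar\gamma=\frac{dk}{dk+14/5}\,\gamma .
$$
*Every rational signed MDP of degree $d$ and discount $\bar\gamma$ can be converted in polynomial time to an MDP with discount $\gamma$ and properties 1–3 of Theorem 5. Its two-action states are $k$ copies of each signed state. At every copy,*
$$
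Q_P^\pi=Q_B^\pi=\bar Q^{\bar\pi},\qquad Q_G^\pi=S^{\bar\pi},
$$
*where $\bar\pi$ averages $\pi$ over the copies.*

**Proof idea.** In Lemma 6, each action contains a small lottery that the likelihood coefficient distorts. A later lottery carries the opposite distortion. The two cancel under $B$, but a real first step removes only the first.

For Theorem 5, we store a bit in the value difference between two states. A chain of such pairs amplifies this difference toward $(1-\theta)/(1-\gamma)$. Logical gates work once the discounted difference exceeds $2\theta$, which is possible exactly when $\theta<\theta_\gamma$. Appendix B proves the lemma and reduces from Pure-Circuit.

## 5 What greedy updates miss

Proposition 3 might suggest running policy iteration with tolerance $\theta_\gamma\Delta$. That method can fail in two ways. First, it may have nowhere to stop.

**Proposition 7** (Randomization is necessary). *For every $\gamma$, there are an MDP with two decision states and a coefficient $g$ for which no deterministic policy is $\theta_\gamma\Delta$-stable.*

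Second, it may cycle among poor policies. Let *$\theta$-tolerant policy iteration* switch actions at every state where the mixed advantage of switching exceeds $\theta\Delta$.

**Proposition 8** (Costly cycles). *Fix rational $\gamma$ and $0\le\theta<\gamma$. There are instances with $g=P$ and preserved ordinary gaps on which $\theta$-tolerant policy iteration alternates between two policies. The true loss $\|V_P^*-V_P^\pi\|_\infty$ of both policies can be made arbitrarily close to $(1-\theta)\Delta/(1-\gamma)^2$.*

At $\theta=\theta_\gamma$, this loss is $1/(1-\gamma)$ times the bound in Theorem 4. Appendix C gives both examples.

## 6 Related work

The mixed evaluator, its two-state cycles, and its separation from ordinary model equivalence are due to Anonymous (2026). Batra (2026) characterizes the kernels that preserve ordinary gaps. These works identify when comparisons are correct. Theorems 4 and 5 determine what can be computed when mixed and ordinary comparisons differ. We know of no earlier algorithm or hardness result for that question.

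Oscillation is familiar in approximate policy iteration (Bertsekas & Tsitsiklis, 1996; Young & Sutton, 2020). Continuous action selection restores fixed points (de Farias & Van Roy, 2000), and sufficiently smooth selection gives convergence (Perkins & Precup, 2002). Proposition 2 is a standard fixed-point argument of this kind. Proposition 8 adapts the stay-or-move example with which Bertsekas and Tsitsiklis show that a squared horizon factor is necessary.

Stationary equilibria of turn-based stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023). Hansen & Nie (2025) obtain the explicit constant $(3-2\sqrt2)/288$ at discount $1/2$. They also use value intervals like those in Lemma 1. Farina et al. (2026) prove hardness for coarse correlated equilibria with a single controller. Those bounds concern players with different rewards and come without matching algorithms. Our instances have one reward function, and the bounds meet at every discount.

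Deligkas et al. (2024) introduce Pure-Circuit and obtain the tight constant $1/3$ for well-supported equilibria of two-action polymatrix games. Stability is the analogous notion here, and our gates follow their use of shifted thresholds. Encoding a bit on two lines is classical (von Neumann, 1956). Anagnostides et al. (2026) locate a computational transition for performative prediction near its contraction boundary. The new ingredients here are the penalty algorithm, the amplifier that matches it, and the realization by exact likelihoods.

## 7 Scope and conclusion

The results concern exact population values and fixed transition-only coefficients. They do not cover coefficients that also use the next action. Theorem 4 assumes known kernels, with which one could plan in $P$ directly. Its purpose is to locate the limit for any method that stops when it agrees with this evaluator. We do not determine the threshold for deterministic policies, or for stability measured by average regret over actions.

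A cycling evaluator always has a policy that it accepts. Ordinary planning finds one to within $\gamma\Delta/(2-\gamma)$, the tolerance already needed to stop cycles at a single decision. Any smaller constant makes the search as hard as computing a Nash equilibrium.

## A Existence and the planning algorithm

### A.1 Proof of Proposition 2

Let $F(\pi)$ be the statewise Euclidean projection of $\pi(\cdot\mid s)+Q_G^\pi(s,\cdot)$ onto the probability simplex. If $\Pi_\pi$ averages actions under $\pi$, then
$$
V_B^\pi-V_B^{\pi'}=(I-\gamma\Pi_\pi B)^{-1}(\Pi_\pi-\Pi_{\pi'})Q_B^{\pi'} .
$$
Thus $\pi\mapsto Q_G^\pi$ is sup-norm Lipschitz with constant $\Lambda=m\|r\|_\infty/(1-\gamma)^2$.

Let $\pi'=F(\pi)$ and $\xi=\|\pi'-\pi\|_\infty$. For suitable scalars $\lambda_s$,
$$
\pi'(a\mid s)=\max\{0,\ \pi(a\mid s)+Q_G^\pi(s,a)-\lambda_s\}.
$$
Every action therefore has $Q_G^\pi(s,a)\le\lambda_s+\xi$. Every action used by $\pi'$ has $Q_G^\pi(s,a)\ge\lambda_s-\xi$. Hence $\pi'$ is $2(1+\Lambda)\xi$-stable. Brouwer's theorem gives a policy with $\xi=0$.

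For membership, we use the following result (Etessami & Yannakakis, 2010, Proposition 2.2). Consider self-maps of rational polytopes that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding a point moved by at most a given rational $\xi>0$ is in PPAD. The map $F$ meets these conditions. Take $\xi=\varepsilon/(2+2\Lambda)$. □

### A.2 Proof of Proposition 3

**The upper bound.** Let $x$ be the decision state, with $a$ optimal in $B$. Write $v^a,v^b$ for the $B$-values of the two deterministic policies. Put
$$
z=Y_{xa}(v^a)-Y_{xb}(v^a)\ge0,\qquad G(v)=X_{xb}(v)-X_{xa}(v).
$$
Subtracting the Bellman equations gives $v^a-v^b=z(I-\gamma\Pi_{\pi_b}B)^{-1}e_x$. All its entries lie in $[0,z/(1-\gamma)]$.

If neither policy is $\varepsilon$-stable, then $G(v^a)>\varepsilon$ and $G(v^b)<-\varepsilon$. The definition of $\Delta$ gives $G(v^a)\le\Delta-z$, so $z<\Delta-\varepsilon$. Therefore
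$$
2\varepsilon<\gamma(P_{xb}-P_{xa})(v^a-v^b)\le\frac{\gamma z}{1-\gamma}<\frac{\gamma(\Delta-\varepsilon)}{1-\gamma}.
$$
This rearranges to $\varepsilon<\theta_\gamma\Delta$.

**Sharpness.** We use the two-state family of Anonymous (2026, Appendix C.1). Let the second state be absorbing with reward zero. Actions $a,b$ return to $x$ with probabilities $\lambda$ and $1-\lambda$, where $0<\lambda<1/2$. For $g=P$, the induced probabilities are $\rho$ and $1-\rho$, where $\rho=3\lambda^2-2\lambda^3<\lambda$.

Choose the two rewards so that $v^a_x=-u$ and $v^b_x=-u-1$, with $u>0$ fixed below. Put $\kappa=2\gamma(\lambda-\rho)$. The mixed $b$-minus-$a$ gap exceeds the ordinary one by $-\kappa v_x$. Every policy has $v_x\in[-u-1,-u]$, so $\Delta=\kappa(u+1)$. Also,
$$
G(v^a)=\kappa u-(1-\gamma+\gamma\rho),\qquad G(v^b)=G(v^a)-\gamma(1-2\lambda).
$$
Set $\kappa u=1-\gamma+\gamma\rho+\gamma(1-2\lambda)/2$. The two gaps are then $\pm\gamma(1-2\lambda)/2$. As $\lambda\to0$, their magnitude tends to $\gamma/2$ and $\Delta$ tends to $1-\gamma/2$. The ratio tends to $\theta_\gamma$. □

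### A.3 Proof of Theorem 4

**Values decrease.** Consider a repair at $s$ with current value $v$. Afterward, $U_s\subseteq N_s(v)$. Every action in the new $U_s$ has $Y_{sa}(v)\le\overline Y_s(v)<v_s$. Every action has $Y_{sa}(v)-\tau\le v_s$, by the old Eq. (2). The equations at other states are unchanged. The new Bellman operator $T$ thus satisfies $Tv\le v$. Since $T$ is a monotone contraction, its fixed point is at most $v$.

The first value is $V_B^*$. Each planning problem lowers each original reward by at most $\tau$. Every value in the run therefore satisfies
$$
V_B^*-\frac{2\varepsilon}{\gamma}\mathbf 1=V_B^*-\frac{\tau}{1-\gamma}\mathbf 1\le v\le V_B^* . \tag{3}
$$
If $v'$ occurs no later than $v$, stochasticity of $P$ gives
$$
X_{sa}(v')-2\varepsilon\le X_{sa}(v)\le X_{sa}(v')\qquad\text{for all }s,a. \tag{4}
$$

**Substitutes remain competitive.** After every planning step,
$$
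X_{s,f_s(a)}(v)\ge X_{sa}(v)-\varepsilon\qquad\text{for all }s,a. \tag{5}
$$
This is immediate if $f_s(a)=a$. Otherwise $b=f_s(a)$ was assigned at an earlier value $v'$, when $b$ maximized the score and $a\notin N_s(v')$. Equation (4) gives
$$
X_{sb}(v)\ge X_{sb}(v')-2\varepsilon>X_{sa}(v')-\varepsilon\ge X_{sa}(v)-\varepsilon .
$$

Apply Eq. (5) to an action maximizing the current score. Its substitute $b$ lies in $N_s(v)\cap U_s$. By Eq. (2),
$$
v_s\ge Y_{sb}(v)\ge\underline Y_s(v). \tag{6}
$$

**Both outputs are correct.** If the test succeeds, Eq. (6) and Lemma 1(2) give an $\varepsilon$-stable policy with $V_B^\pi=v$. Equation (3) is its loss bound.

Suppose instead that the test fails at $s$ and no substitute needs replacing. Then $U_s\subseteq N_s(v)$. Let $a$ attain the maximum in Eq. (2). Since $Y_{sa}(v)\ge v_s>\overline Y_s(v)$, we have $a\notin N_s(v)$, and so $a\notin U_s$. Consequently,
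$$
Y_{sa}(v)=v_s+\tau>Y_{sa^*}(v)+\tau,\qquad X_{sa}(v)<X_{sa^*}(v)-\varepsilon .
$$
The two gaps differ by more than $\tau+\varepsilon=\varepsilon/\theta_\gamma$. Equations (2) and (6) verify Lemma 1(1) at every state, so $v$ is a policy's value. That policy certifies $\Delta>\varepsilon/\theta_\gamma$.

**The run is short.** Fix $s$, $a$, and $b\ne a$. Suppose $b$ becomes the substitute of $a$ at value $v'$ and is replaced at value $v''$. It maximizes the score at $v'$ and is unacceptable at $v''$. Thus
$$
X_{sb}(v'')<\max_cX_{sc}(v'')-\varepsilon\le X_{sb}(v')-\varepsilon .
$$
Two such episodes would lower $X_{sb}$ by more than $2\varepsilon$, contradicting Eq. (4).

At most $|A_s|-1$ changes of $f_s(a)$ therefore replace an action other than $a$. Any other change of $f_s(a)$ is either its first change or directly follows one of these. In total, $f_s(a)$ changes at most $2|A_s|-1$ times. Every round except the last changes a substitute, so the number of rounds is at most
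$$
1+\sum_s|A_s|(2|A_s|-1)\le2\sum_s|A_s|^2 .
$$
Each round solves a linear program built from the input and $\tau$. Bit lengths do not grow across rounds, so the running time is polynomial.

**The true loss.** For the stable output, Eq. (2) gives
$$
\max_aQ_B^\pi(s,a)-\sum_b\pi(b\mid s)Q_B^\pi(s,b)\le\tau .
$$
The left side depends only on action gaps. If $B$ preserves ordinary gaps, the inequality also holds for $Q_P^\pi$. The optimality residual of $V_P^\pi$ is then at most $\tau$, so $\|V_P^*-V_P^\pi\|_\infty\le\tau/(1-\gamma)=2\varepsilon/\gamma$. □

## B The matching lower bound

### B.1 Proof of Lemma 6

Write $E=B-P$. For $g=P$, Eq. (1) gives
$$
E_{ij}=P_{ij}\Big(P_{ij}-\sum_lP_{il}^2\Big).
$$
A row that is uniform on its support is unchanged.

Choose a rational $p\in(1/2,1)$ with $\zeta:=p(1-p)(2p-1)\le\eta/2$. Put $q=1/(dk+14/5)$. For large $k$, there are positive integers $J\le M$ with
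$$
\frac JM=\frac{6q}{25\gamma^2\zeta}.
$$

**States and transitions.** For each sign $\omega$, add the following one-action states.

- A *sink* $z^\omega$ is absorbing.
- There are $M$ *coins*. Of these, $J$ move to $z^\omega$ with probability $p$ and otherwise to $z^{-\omega}$. The rest move to each sink with probability $1/2$.
- A *relay* $o^\omega$ moves uniformly to these $M$ coins.

Make $k$ copies of every signed state. At any copy of $x$, an action $a$ with sign $\omega$ has the following row.

| Successor | Probability |
|---|---|
| Each of the $dk$ copies of its signed successors | $q$ |
| $o^{-\omega}$ | $q$ |
| $z^{\omega}$ | $6q/5$ |
| $z^{-\omega}$ | $3q/5$ |

The entries sum to one. Since $(6/5)^2+(3/5)^2=9/5$, their squares sum to $q$. Thus only the sink entries change, and the row of $E$ is
$$
\frac{6q^2}{25}\,(e_{z^\omega}-e_{z^{-\omega}})^{\mathsf T}.
$$
A biased coin of sign $\omega$ has row $\zeta(e_{z^\omega}-e_{z^{-\omega}})^{\mathsf T}$. All other rows of $E$ vanish. Because $J\le M$, we have $6q^2/25\le\zeta$. Every row of $E$ therefore has $\ell_1$ norm at most $\eta$.

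**Ordinary gaps are preserved.** Fix any reward and policy. The sink values agree under $P$ and $B$. Let $H=V(z^+)-V(z^-)$ and $u=V_B^\pi-V_P^\pi$. At a biased coin of sign $\omega$, $u=\gamma\omega\zeta H$. At a fair coin, $u=0$. Hence
$$
u(o^\omega)=\gamma^2\frac JM\,\omega\zeta H=\frac{6q}{25}\,\omega H .
$$
Now use $Q_B^\pi-Q_P^\pi=\gamma EV_B^\pi+\gamma Pu$. For an action of sign $\omega$ at a copy, the right side is
$$
\gamma\frac{6q^2}{25}\omega H+\gamma q\,u(o^{-\omega})+\gamma q\sum_{y}u(y)=\gamma q\sum_yu(y),
$$
where $y$ ranges over the $dk$ successor copies. Averaging over actions shows that $\max|u|\le\bar\gamma\max|u|$ over the copies. So $u=0$ there, and $Q_B^\pi=Q_P^\pi$ at every copy. No other state has an action gap.

**Rewards.** Set $h=25/(24\gamma q^2)$. Give $z^\pm$ reward $\pm(1-\gamma)h$, so that $H=2h$. Give coins and relays reward zero. The true values of all auxiliary states are now fixed numbers. At a copy $x'$ of $x$, set
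$$
r(x',a)=\bar r(x,a)-\gamma\sum_{y\text{ auxiliary}}P(y\mid x',a)V_P(y).
$$
Then $Q_P^\pi(x',a)$ is $\bar r(x,a)$ plus $\bar\gamma$ times the mean value of the successor copies. It is the same for all copies of $x$. The mean value of those copies is therefore $\sum_a\bar\pi(a\mid x)Q_P^\pi(x',a)$. These are the Bellman equations of $\bar\pi$, so $Q_P^\pi=\bar Q^{\bar\pi}$. Finally,
$$
Q_G^\pi=Q_B^\pi-\gamma EV_B^\pi=\bar Q^{\bar\pi}-\gamma\frac{6q^2}{25}\,2h\,\omega=\bar Q^{\bar\pi}-\frac\omega2 .
$$
The two actions have opposite signs, so $\Delta=1$. □

### B.2 A two-state comparator

We build a signed MDP of degree two from *cells*. Cell $i$ has two states $(i,s)$, where $s\in\{\pm1\}$. Its parameters are two distinct input cells $j,l$, an orientation $\sigma\in\{\pm1\}$, a bias $c$, and a boost $\beta\ge0$.

At $(i,s)$, action $a\in\{\pm1\}$ has sign $\omega=sa$. It pays
$$
\bar r=\frac a2\big(c+s(1+\beta)\big)
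$$
and moves uniformly to $(j,\sigma a)$ or $(l,\sigma a)$. For a given policy, define the cell's *output* and *drive* by
$$
\delta_i=\bar V(i,+1)-\bar V(i,-1),\qquad t_i=c+\sigma\bar\gamma\,\frac{\delta_j+\delta_l}{2}.
$$

**Lemma B.1** (Bounded and forced outputs). *Let $0\le\theta\le1$. Under a $\theta$-stable policy, $|\delta_i|\le1+\beta$. If $|t_i|>\beta+\theta$, then $\delta_i=(1+\beta)\operatorname{sign}(t_i)$.*

*Proof.* Let $C_i$ be $\bar\gamma$ times the mean value of the four input states. Then
$$
\bar Q((i,s),a)=C_i+\frac a2\big(t_i+s(1+\beta)\big).
$$
The score of $+1$ minus the score of $-1$ is $t_i+s\beta$. Let $\mu_s\in[-1,1]$ be the mean action at $(i,s)$. Subtracting the two state values gives
$$
\delta_i=\frac{\mu_+-\mu_-}{2}\,t_i+\frac{\mu_++\mu_-}{2}\,(1+\beta).
$$
If $|t_i|>\beta+\theta$, stability forces $\mu_+=\mu_-=\operatorname{sign}(t_i)$. Both claims follow in this case. Otherwise $|t_i|\le1+\beta$, and the bound follows from $|\mu_+-\mu_-|+|\mu_++\mu_-|\le2$. □

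### B.3 Proof of Theorem 5

Membership follows from Proposition 2.

**The source problem.** A Pure-Circuit instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2024, Theorem 2.1).

**Constants.** Since $\theta<\theta_\gamma$, we can choose $k$ in Lemma 6, with $d=2$, and a rational $\theta'$ such that
$$
\theta<\theta'<\frac{\bar\gamma}{2-\bar\gamma}.
$$
Define
$$
\beta_0=0,\qquad w_\ell=1+\beta_\ell,\qquad \beta_{\ell+1}=\bar\gamma w_\ell-\theta' .
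$$
As $\theta'<\bar\gamma$, every boost is nonnegative. The sequence $w_\ell$ converges to $(1-\theta')/(1-\bar\gamma)$. The upper bound on $\theta'$ is equivalent to
$$
\bar\gamma\,\frac{1-\theta'}{1-\bar\gamma}>2\theta' .
$$
We may therefore fix $L$ with $\alpha:=\bar\gamma w_L>2\theta$. These constants do not depend on the circuit.

**The construction.** Give each node stages $0,\dots,L$. Stage $\ell$ consists of two cells with identical parameters and boost $\beta_\ell$. For $\ell\ge1$, their inputs are the two cells of the preceding stage, with $\sigma=1$ and $c=0$. Stage $0$ implements the gate whose output is that node.

- For NOR, take one final-stage cell from each input node. Set $\sigma=-1$ and $c=-\alpha/2$.
- For PURIFY, take both final-stage cells of the input node. Set $\sigma=1$. Use $c=\alpha/2$ for one output node and $c=-\alpha/2$ for the other.

Apply Lemma 6. The resulting MDP has a number of states linear in the circuit size, and it satisfies properties 1–4.

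**Decoding.** Let $\pi$ be $\theta$-stable. Every action used by $\bar\pi$ is used at some copy, so $\bar\pi$ is $\theta$-stable in the signed MDP. Compute its values by solving a linear system. The two stage-$0$ cells of a node have the same drive $t$. Assign the node $1$ if $t>\theta$, $0$ if $t<-\theta$, and $\bot$ otherwise.

Suppose a node is assigned $1$. By Lemma B.1, both stage-$0$ outputs equal $w_0$. If both stage-$\ell$ outputs equal $w_\ell$, the next drive is
$$
\bar\gamma w_\ell=\beta_{\ell+1}+\theta'>\beta_{\ell+1}+\theta .
$$
Both outputs at the next stage then equal $w_{\ell+1}$. The case of a node assigned $0$ is symmetric. Thus a final-stage cell has $\bar\gamma\delta=\alpha$ if its node is $1$, and $\bar\gamma\delta=-\alpha$ if its node is $0$. In every case, Lemma B.1 gives $|\bar\gamma\delta|\le\alpha$.

**The gates are satisfied.** A NOR output has drive $-\alpha/2-\bar\gamma(\delta_j+\delta_l)/2$. If both inputs are $0$, this equals $\alpha/2>\theta$. If either input is $1$, then $\delta_j+\delta_l\ge0$, and the drive is at most $-\alpha/2<-\theta$.

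The two PURIFY outputs have drives $y\pm\alpha/2$, where $y=\bar\gamma(\delta_j+\delta_l)/2$. They differ by $\alpha>2\theta$, so at least one lies outside $[-\theta,\theta]$. If the input is $1$, then $y=\alpha$ and both exceed $\theta$. If it is $0$, then $y=-\alpha$ and both are below $-\theta$.

Every $\theta$-stable policy therefore yields a solution of the circuit. □

## C Examples for greedy updates

### C.1 Proof of Proposition 7

Put $\varepsilon=\theta_\gamma$ and $W=1+\varepsilon$. Then $1-\varepsilon=(1-\gamma)W$. Take states $x,y$, an absorbing state with reward zero, and a small $\xi>0$.

- At $x$, action $a$ pays $W+2\xi/\gamma$ and moves to $y$. Action $b$ pays zero and stays.
- At $y$, action $a$ pays zero and moves to the absorbing state. Action $b$ pays $-W-\xi$ and moves to $x$.

Give $a$ sign $\omega=1$ and $b$ sign $\omega=-1$. First use discount $\gamma$ and score each action by its ordinary value minus $\omega/2$. Let $Z$ be the ordinary $a$-minus-$b$ gap. Action $a$ is acceptable exactly when $Z\ge(1-\gamma)W$. Action $b$ is acceptable exactly when $Z\le W$. For small $\xi$, every deterministic policy strictly violates one of these conditions.

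| Actions at $(x,y)$ | Violating state | $Z$ at that state |
|---|---|---|
| $(b,b)$ | $y$ | $W+\xi$ |
| $(b,a)$ | $x$ | $W+2\xi/\gamma$ |
| $(a,a)$ | $y$ | $(1-\gamma)W-\xi$ |
| $(a,b)$ | $x$ | $\big[(1-\gamma)W+2\xi/\gamma-\gamma\xi\big]/(1+\gamma)$ |

To realize these scores, let each of the four actions make its stated move with probability $1-2\lambda$. With probability $\lambda$ each, it enters sinks of value $\pm1/(2\gamma\lambda)$. Set $g=1/2$ on the stated move and $g=(1\pm\omega)/2$ on the respective sinks. Subtract $\omega/2$ from the stated reward.

Equation (1) gives $\gamma(B-P)V_B^\pi=\omega/2$ on these four rows. Thus $Q_B^\pi$ is the ordinary value of the example above at discount $\gamma(1-2\lambda)$. Also, $Q_G^\pi=Q_B^\pi-\omega/2$ and $\Delta=1$. By continuity, all four strict violations persist for small $\lambda$. □

### C.2 Proof of Proposition 8

Take a signed MDP of degree one with states $1$ and $2$. At either state, *move* pays zero, changes state, and has sign $+1$. *Stay* pays $-R$, keeps the state, and has sign $-1$. For $R>0$, the optimal value is zero.

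Under the policy that stays at $1$ and moves at $2$,
$$
\bar V(1)=-\frac{R}{1-\bar\gamma},\qquad \bar V(2)=\bar V(1)+R .
$$
The stay-minus-move score gaps are $1-(1+\bar\gamma)R$ at state $1$ and $1-(1-\bar\gamma)R$ at state $2$. Both states switch if
$$
\frac{1+\theta}{1+\bar\gamma}<R<\frac{1-\theta}{1-\bar\gamma}.
$$
This interval is nonempty when $\theta<\bar\gamma$. By symmetry, the next update switches both states back.

Apply Lemma 6 with $k$ large enough that $\bar\gamma>\theta$. Start all copies of each state with the same action. They continue to agree, and each policy on the cycle has true loss $R/(1-\bar\gamma)$. Let $k$ grow and let $R$ approach its upper limit. The loss approaches $(1-\theta)/(1-\gamma)^2$, while $\Delta=1$. □
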